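# Conformal Selection with Repeated Looks at a Pilot: Sharp FDR Bounds and Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal selection controls the false discovery rate (FDR) when the calibration sample is fixed in advance. A small labeled pilot often selects nothing, so an analyst may enlarge it and try again. We determine the cost of these repeated looks. Reporting the largest selection from $J$ nested calibration samples multiplies the usual FDR bound by at most $v_J$, where $v_0=0$ and $v_{J+1}=v_J+e^{-v_J}$. This is the value of a classical optimal stopping problem with exponential rewards. The bound holds in finite samples, and no smaller factor is valid. For example, choosing between pooled and pilot-only calibration costs a factor of $1+1/e$, and five looks cost less than a factor of two. Without nesting, the sharp factor is the $J$th harmonic number. A version of the recursion handles unequal testing levels and shows that interim looks at low levels cost exponentially little. The same bound allows labeling to stop early when the decision uses a separate unlabeled pool. Finally, looking after each of $b$ labels at level $q$ has worst-case FDR asymptotic to $\min\{1,q\log\log(qb)\}$ as $qb$ grows.

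## 1 Introduction

A screening study ranks candidates by a prediction score and sends the best of them for verification. Conformalized Benjamini–Hochberg (cfBH) chooses the cutoff by comparing candidate scores with labeled calibration scores (Jin and Candès, 2023; Bates et al., 2023). It controls the *false discovery rate* (FDR), the expected share of selected candidates that fail verification.

Choi (2026) studies calibration with a *pilot*, a random labeled sample from the screening population. A pilot protects against unrepresentative historical data, but a small one limits power. With $b$ labels, $m$ candidates, and level $q$, a nonempty selection needs at least $m/\{q(b+1)\}$ members. The right pilot size therefore depends on how many good candidates exist, which is unknown. It is natural to start small and add labels when the selection is disappointing. It is also natural to run the analysis with and without historical data and keep the longer list. Choi points out that the fixed-sample guarantees cover neither practice.

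We ask *how much FDR can increase when the calibration sample is chosen after the selections have been seen*. Adding the guarantees of $J$ analyses gives $Jq$. The correct factor is about $\log J$, and it can be computed exactly. Our contributions are as follows.

1. **Nested looks have an exact cost.** The largest of $J$ nested analyses has FDR at most $v_Jq$, for every score and all sample sizes (Theorem 1). A recursion gives the bound for any sequence of levels. These constants cannot be lowered (Theorem 2). We also find the sharp constant for calibration sets that are not nested.

2. **Choosing whether to pool costs a factor of $1+1/e$.** This is the sharp price of reporting the larger of the pooled and pilot-only selections when source and test null scores agree in distribution (Corollary 1).

3. **The same levels permit early stopping.** The bound holds when labeling stops as soon as a separate unlabeled pool yields enough selections. When the screened pool itself is used, an extra term is needed, and it vanishes as the required selection size grows (Theorem 3).

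4. **Looking after every label costs an iterated logarithm.** We determine the worst-case FDR, including its leading constant (Theorem 4).

Section 2 discusses earlier work, and Section 3 defines the procedures. Sections 4–6 treat the largest selection, early stopping, and continuous monitoring. The appendices contain all proofs.

## 2 Related Work

### 2.1 Conformal selection and pilot calibration

The Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) controls FDR with conformal p-values from one calibration sample (Mary and Roquain, 2022; Bates et al., 2023; Jin and Candès, 2023). This is the case $J=1$ of Theorem 1. Choi (2026) gives separate guarantees for pooled and pilot-only calibration at a fixed pilot size. Those procedures are our starting point.

Other forms of adaptivity have been studied. Gui et al. (2025) let the analyst revise the ordering of candidates during screening, including with newly acquired labels. Song et al. (2026) bound the false discovery proportion at all thresholds simultaneously. Zhu and Simeone (2026) and Gao (2026) allow a data-dependent level. Here the score and levels are fixed, and the analyst chooses among calibration samples. For prediction sets, Papamichalis et al. (2026) compute the coverage obtained by choosing the smallest of several independent conformal thresholds.

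### 2.2 Repeated testing and sequential calibration

Repeated significance tests inflate type I error (Armitage et al., 1969), and group sequential designs correct for this (Pocock, 1977). Posch et al. (2009) show that, outside the global null, data-dependent sample sizes have no asymptotic effect on FDR as the number of hypotheses grows. In their setting, each hypothesis receives its own new observations. In ours, all candidates share the calibration error, so the inflation persists in arbitrarily large pools.

Fischer et al. (2024) combine BH with anytime-valid Monte Carlo p-values under dependence conditions. Hultberg et al. (2026) give anytime-valid conformal risk control with a growing calibration sample. Both construct new sequential methods, whereas we analyze ordinary conformal BH. General bounds for dependent p-values grow with the number of hypotheses (Benjamini and Yekutieli, 2001), even under conditional independence (Li and Zhang, 2026). Our bounds do not depend on that number.

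### 2.3 Optimal stopping and martingale arguments

Choosing one of $J$ independent offers without recall is the Cayley–Moser problem (Moser, 1956). Its exponential case appears in Karlin (1962). The recursion is therefore classical. To our knowledge, its connection with FDR is new.

Our proofs scan thresholds in reverse, following Storey et al. (2004) and Mary and Roquain (2022). The new step is to show that a stopping value computed with *independent* rewards is a supermartingale for the *dependent* nested samples. Theorem 3(b) also uses a linear envelope for false discoveries of the kind developed by Katsevich and Ramdas (2020).

## 3 Conformal Selection with Several Looks

### 3.1 Targets, nulls, and reference scores

The scoring rule is fitted on independent data and held fixed. Candidate $j\in\{1,\ldots,m\}$ has a real score $T_j$ and a hidden label $Z_j$. It is a *target* if $Z_j=1$ and a *null* if $Z_j=0$. Large scores are favorable. For a selection $\mathcal S$,

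$$
\mathrm{FDP}(\mathcal S)=\frac{\#\{j\in\mathcal S:Z_j=0\}}{1\vee|\mathcal S|},\qquad \mathrm{FDR}(\mathcal S)=\mathbb E[\mathrm{FDP}(\mathcal S)].
$$

**Assumption 1 (Representative references).** The pairs $(T_j,Z_j)$ are i.i.d. with null probability $r\in(0,1)$. The reference scores $S_1,\ldots,S_k$ are i.i.d., independent of these pairs, and of one of two types.

- *Null-reference calibration.* Each $S_h$ has the distribution of a test null score. Set $\rho=r$.
- *Clipped pilot calibration.* Each reference is a labeled draw from the test population. If it is null, $S_h$ is its score. Otherwise, $S_h=-\infty$. Set $\rho=1$.

In either case, a single analysis at level $\alpha$ has FDR at most $\rho\alpha$. Ties are allowed throughout.

### 3.2 Looks and the largest selection

A *look* consists of a fixed index set $C_i\subseteq\{1,\ldots,k\}$ and a fixed level $\alpha_i\in(0,1]$. With $n_i=|C_i|+1$, its p-values are

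$$
p_{ij}=\frac{1+\#\{h\in C_i:S_h\ge T_j\}}{n_i}.
$$

Say that candidate $j$ *passes* look $i$ if

$$
p_{ij}\le\alpha_i\,\frac{\#\{l:T_l\ge T_j\}}{m}. \tag{1}
$$

BH selects every candidate scoring at least as high as some passing candidate. Denote this selection by $\mathcal S_i$ and its size by $R_i$.

Each selection is an upper set of the same ranking. Hence the largest of $J$ selections is also their union,

$$
\mathcal S_{\max}=\mathcal S_1\cup\cdots\cup\mathcal S_J.
$$

The looks are *nested* if $C_1\subseteq\cdots\subseteq C_J$, as with a growing pilot. Later selections need not be larger, because a new reference can outscore previously selected candidates.

### 3.3 A recursion for the testing levels

Define

$$
w_{J+1}=0,\qquad w_i=w_{i+1}+\alpha_i\exp(-w_{i+1}/\alpha_i),\quad i=J,\ldots,1. \tag{2}
$$

Let $E_1,\ldots,E_J$ be independent standard exponential variables. Then $w_i=\mathbb E\max\{\alpha_iE_i,w_{i+1}\}$. Thus $w_1$ is the best expected reward of a player who sees $\alpha_1E_1,\ldots,\alpha_JE_J$ in order and must accept or decline each on sight.

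When every level equals $q$, we have $w_1=v_Jq$, where

$$
v_0=0,\qquad v_{J+1}=v_J+e^{-v_J}.
$$

Writing $H_J=\sum_{i=1}^J1/i$, Appendix A.4 shows that

$$
\log(J+1)\le v_J\le\log(J+1+H_J). \tag{3}
$$

## 4 Reporting the Largest Selection

### 4.1 Finite-sample FDR bounds

**Theorem 1 (FDR of the largest selection).** *Suppose Assumption 1 holds.*

*(a) For nested looks,*

$$
\mathrm{FDR}(\mathcal S_{\max})\le\rho\,w_1 .
$$

*(b) For arbitrary looks,*

$$
\mathrm{FDR}(\mathcal S_{\max})\le\rho\,\mathbb E\max_{i\le J}\alpha_iE_i .
$$

*At a common level $q$, these bounds are $\rho v_Jq$ and $\rho H_Jq$.*

For null-reference calibration, the proof gives more. Conditional on test labels with $m_0$ nulls, both bounds hold with $m_0/m$ in place of $\rho$. This version only requires each test null score to be exchangeable with the references, given the labels and the other test scores. It therefore covers uniform sampling without replacement from a finite library.

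**Table 1.** Inflation factors for $J$ looks at a common level.

| Number of looks $J$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Nested references, $v_J$ | 1 | 1.368 | 1.623 | 1.982 | 2.529 |
| Arbitrary references, $H_J$ | 1 | 1.500 | 1.833 | 2.283 | 2.929 |
| Sum of separate guarantees | 1 | 2 | 3 | 5 | 10 |

To see where the exponential rewards come from, suppose look $i$ selects the candidates above its best reference, and their number is near the minimum $m/(\alpha_in_i)$. About $\rho mE_i/n_i$ nulls lie above that reference. The FDP is then about $\rho\alpha_iE_i$.

A small reference sample has a large minimum selection. When it makes such a selection, that selection overrides the smaller ones from later looks. A score distribution can be arranged so that this happens exactly when the early FDP is high. Reporting the largest selection then amounts to accepting the first sufficiently large reward. Disjoint references can instead compete at the same selection size, which amounts to seeing all rewards before choosing. Appendix A proves that no score distribution does worse.

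**Example 1 (Four interim looks).** Take interim levels $\alpha_1=\cdots=\alpha_4=0.035$ and a final level $\alpha_5=0.09$. Their sum is $0.23$, but (2) gives $w_1\approx0.0996$. The largest selection therefore has FDR below 10%, whatever the five planned pilot sizes. In general, an interim look adds at most $\alpha_ie^{-\alpha_J/\alpha_i}$ to $w_1$.

### 4.2 Sharpness

Write $\bar\alpha=\max_i\alpha_i$.

**Theorem 2 (Matching lower bounds).** *Fix $r\in(0,1)$, either calibration type, and levels with $\rho\bar\alpha<r$. Take suprema over score distributions, pool sizes, and reference sizes.*

*(a) If $\rho w_1\le1$, nested looks satisfy*

$$
\sup\mathrm{FDR}(\mathcal S_{\max})\ge(1-3\rho\bar\alpha)\,\rho\,w_1 .
$$

*(b) With $X=\max_i\alpha_iE_i$, disjoint looks satisfy*

$$
\sup\mathrm{FDR}(\mathcal S_{\max})\ge\mathbb E\left[\frac{\rho X}{1+\rho X}\right].
$$

For null-reference calibration, let $r\downarrow0$. Theorems 1 and 2 then give, for nested looks and *every* sequence of levels in $(0,1)$,

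$$
\sup\frac{\mathrm{FDR}(\mathcal S_{\max})}{r}=w_1,
$$

where the supremum now includes $r$. For arbitrary looks, the supremum is $\mathbb EX$.

For clipped calibration, both constants are approached as the levels are scaled toward zero. At fixed levels, part (a) determines the worst-case FDR within a factor of $1-3\bar\alpha$, regardless of $J$.

### 4.3 Choosing between pooled and pilot-only calibration

Suppose a pilot of $b$ labels contains $B$ nulls, and an independent source sample contains $K$ nulls. The two pilot rules of Choi (2026) apply null-reference BH at level

$$
\alpha(B)=\min\{1,\,q(b+1)/(B+1)\}.
$$

One uses the $B$ pilot nulls, and the other uses all $K+B$ nulls. Given the labels, these are two nested looks.

**Corollary 1 (The cost of choosing whether to pool).** *Suppose source and test null scores have the same distribution. The larger of the pooled and pilot-only selections satisfies*

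$$
\mathrm{FDR}\le(1+e^{-1})\,q .
$$

*For $q<\min\{r,1/3\}$, its worst-case FDR is at least $(1-3q)(1+e^{-1})q$. Hence the factor $1+e^{-1}$ cannot be lowered.*

At $q=0.10$ and any $r>0.10$, the worst-case FDR lies between 11.7% and 13.7%. The lower value comes from evaluating the construction exactly (Appendix B.3). Running both rules with $q=0.073$ makes the choice valid at 10%.

## 5 Stopping the Pilot Early

The largest selection is known only after the final look. To save labels, the analyst must be able to stop sooner.

Consider nested looks and a stopping index $\tau\in\{1,\ldots,J\}$ determined by the references and some side information $W$. Call $\tau$ *monotone* if, with $W$ fixed, raising a reference score never decreases $\tau$. In other words, less favorable calibration data never cause an earlier stop.

The main example stops at the first look that makes at least $s$ selections, or at look $J$ if none does. This rule is monotone because raising a reference score can only raise p-values. The selections may be counted in the test pool or in a separate unlabeled *monitoring pool*.

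**Theorem 3 (FDR under monotone stopping).** *Suppose Assumption 1 holds, the looks are nested, $\bar\alpha<1$, and $\tau$ is monotone. Suppose $W$ and the test sample are jointly independent of the references.*

*(a) If $W$ is also independent of the test sample, then*

$$
\mathrm{FDR}(\mathcal S_\tau)\le\rho\,w_1 .
$$

*(b) If $W$ may depend on the test sample, fix $s\ge1$. Report $\mathcal S_\tau$ when $R_\tau\ge s$ and nothing otherwise. Then*

$$
\mathrm{FDR}\le\left(\sqrt{\rho w_1}+\frac1{\sqrt{2s}}\right)^2 .
$$

*The lower bound in Theorem 2(a) also holds for the rule that stops at $s$ selections, for any fixed $s$ and either pool.*

Part (a) gives a group sequential design with finite-sample FDR control.

1. Choose pilot sizes and levels with $w_1\le q$.
2. Set aside a monitoring pool, which needs no labels.
3. Enlarge the pilot until BH selects enough monitoring candidates or the last look is reached.
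4. Apply that look to the test pool.

Abandoning the study without a selection is always allowed, since it can only lower FDP.

The extra term in part (b) cannot simply be dropped. Test nulls can trigger the stop themselves.

**Example 2 (Stopping at the first discovery).** Use null-reference calibration with $r=0.10$, $\alpha_1=0.08$, and $\alpha_2=0.10$. Stop at the first nonempty test selection. Appendix C.3 gives scores for which FDR tends to $0.1792\,r$, although $w_1\approx0.1229$.

## 6 Looking after Every Label

Now apply clipped pilot calibration at level $q\in(0,1)$ after each of the first $b$ labels. Theorem 1 gives a factor of about $\log b$. This is too large, because nearby pilot sizes give similar p-values. The relevant quantity is

$$
\Lambda=q(b+1).
$$

Up to rounding, $\Lambda$ is the ratio of the pool size to the final minimum selection size. No selection is possible when $\Lambda<1$.

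**Theorem 4 (Continuous monitoring).** *For $\Lambda\ge1$, the largest selection over all pilot sizes up to $b$ satisfies*

$$
\mathrm{FDR}(\mathcal S_{\max})\le q\,\min_{J\ge1}\Lambda^{1/J}v_J . \tag{4}
$$

*As $\Lambda\to\infty$, uniformly in $q\in(0,1)$,*

$$
\sup\mathrm{FDR}(\mathcal S_{\max})=(1+o(1))\min\{1,\;q\log\log\Lambda\}, \tag{5}
$$

*where the supremum is over test populations and pool sizes.*

No fixed level therefore protects against unlimited monitoring, although the loss accumulates very slowly. The lower bound uses a score that is independent of the label. It applies equally to stopping at the first nonempty selection.

## 7 Discussion and Conclusion

The minimum selection size gives analysts a reason to enlarge a pilot, and it also determines the cost of doing so. Near that minimum, the FDP depends on a single extreme reference score, even in a very large pool. Repeated looks choose among several such scores. Nesting makes this choice sequential, which leads to recursion (2).

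The guarantees assume a fixed score, representative references, and planned looks and levels. Corollary 1 does not protect against a mismatched source. Our lower bounds use specially chosen populations, and the inflation for a particular score may be much smaller. We have not determined the exact worst case for clipped calibration at a fixed level, or the cost of nonmonotone stopping rules. All numerical values above are evaluations of formulas, and no experiments are reported.

## Appendix A. Proofs of the FDR Bounds

Write $[k]=\{1,\ldots,k\}$ and $a_i=\alpha_in_i$. Let $M_N$ be the minimum of $N$ independent uniforms on $(0,1)$, with $M_0=1$. Then $\mathbb EM_N=1/(N+1)$ and, for $x\ge0$,

$$
\mathbb E(a_iM_{n_i-1}-x)_+=\alpha_i(1-x/a_i)_+^{\,n_i}\le\alpha_ie^{-x/\alpha_i}=\mathbb E(\alpha_iE_i-x)_+ . \tag{6}
$$

Call a function $\Phi$ on subsets of $[k]$ a *potential* if, for every $A\subseteq[k]$,

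$$
\Phi(A)\ge\max_i\frac{a_i}{1+|A\cap C_i|}, \tag{7}
$$

$$
\sum_{h\in A}\{\Phi(A\setminus\{h\})-\Phi(A)\}\le\Phi(A). \tag{8}
$$

### A.1 The Contribution of One Candidate

**Lemma 1.** *Suppose $(S_1,\ldots,S_k,T_j)$ is exchangeable given the other test scores, with the value $-\infty$ allowed. For any potential $\Phi$,*

$$
\mathbb E\left[\frac{\mathbf 1\{j\in\mathcal S_{\max}\}}{1\vee|\mathcal S_{\max}|}\right]\le\frac{\Phi([k])}{m}.
$$

*Proof.* Sort the $k+1$ scores as $y_1\ge\cdots\ge y_{k+1}$, ordering ties at random. Condition on these values and on the other test scores. The assignment of observations to positions is then uniform.

Let $A_s$ contain the references in the first $s$ positions. Let $\chi_s$ indicate that $j$ is in these positions. Put $Q_s=\chi_s\Phi(A_s)$, so $Q_0=0$ and $Q_{k+1}=\Phi([k])$. Let $\mathcal G_s$ record the occupants of all positions after $s$.

Given $\mathcal G_s$ with $\chi_s=1$, position $s$ is equally likely to hold $j$ or any of the $s-1$ members of $A_s$. By (8),

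$$
\mathbb E[Q_{s-1}\mid\mathcal G_s]=\frac{\chi_s}{s}\sum_{h\in A_s}\Phi(A_s\setminus\{h\})\le Q_s .
$$

Thus $Q_s$ is a supermartingale as $s$ decreases.

Define the constants $d_s=1+\#\{l\ne j:T_l>y_{s+1}\}$ for $s\le k$, and $d_{k+1}=m$. Call $s$ *eligible* if all three conditions below hold:

- $\chi_s=1$;
- either $s=k+1$ or $y_s>y_{s+1}$;
- for some $i$,

$$
\frac{1+|A_s\cap C_i|}{n_i}\le\frac{\alpha_id_s}{m}. \tag{9}
$$

Let $\sigma$ be the largest eligible index, or zero if there is none. It is a stopping time for the reverse scan.

If $s$ is eligible, the $d_s$ counted candidates, including $j$, have p-values at look $i$ no larger than the left side of (9). BH selects all of them. Hence $|\mathcal S_{\max}|\ge d_s$.

Conversely, suppose $j\in\mathcal S_i$, and let $y$ be the lowest score in $\mathcal S_i$. Take $s=\#\{l:y_l\ge y\}$. The first two conditions hold, and $d_s\ge R_i$. The left side of (9) is the largest selected p-value, which is at most $\alpha_iR_i/m$. So $s$ is eligible.

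On $\{j\in\mathcal S_{\max}\}$ we therefore have $\sigma\ge1$. Inequalities (9) and (7) give

$$
\frac1{|\mathcal S_{\max}|}\le\frac1{d_\sigma}\le\frac{Q_\sigma}{m}.
$$

Optional stopping gives $\mathbb EQ_\sigma\le\Phi([k])$. ∎

### A.2 A Potential for Nested Looks

**Lemma 2.** *For nested sets $C_i$ and any positive numbers $\alpha_i$, there is a potential with $\Phi([k])\le w_1$.*

*Proof.* Fix $A$ and put $N_i=|A\cap C_i|$. Let $X_1,\ldots,X_J$ be *independent*, with $X_i$ distributed as $a_iM_{N_i}$. Define

$$
f_i(x)=\mathbb E\max\{X_i,x\},\qquad\Phi(A)=f_1\circ\cdots\circ f_J(0).
$$

By backward induction, $\Phi(A)$ is the best expected reward from inspecting $X_1,\ldots,X_J$ in order and accepting at most one. Always accepting $X_i$ gives (7). For $A=[k]$, inequality (6) and monotonicity of the $f_i$ give $\Phi([k])\le w_1$. It remains to prove (8).

Let $\tilde f_i$ be $f_i$ with $N_i$ replaced by $(N_i-1)_+$. For $0\le x\le a_i$,

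$$
f_i(x)=x+a_i\int_{x/a_i}^1(1-t)^{N_i}\,dt,
$$

and $f_i(x)=x$ for $x>a_i$. Hence $\tilde f_i\ge f_i$. For $N\ge1$, the quantity $N\{(1-t)^{N-1}-(1-t)^N\}$ equals $t$ times the density of $M_N$. It follows that

$$
N_i\{\tilde f_i(x)-f_i(x)\}\le\mathbb E[X_i\mathbf 1\{X_i>x\}], \tag{10}
$$

with equality when $N_i\ge1$. Also, for $x\le y$,

$$
0\le f_l(y)-f_l(x)\le(y-x)\,\mathbb P(X_l\le y). \tag{11}
$$

Set $z_{J+1}=0$, $z_i=\tilde f_i(z_{i+1})$, and $\phi_i=f_1\circ\cdots\circ f_{i-1}(z_i)$. In particular, $\phi_{J+1}=\Phi(A)$.

Put $C_0=\varnothing$ and $N_0=0$. Removing a member of $A\cap(C_l\setminus C_{l-1})$ lowers exactly the counts $N_l,\ldots,N_J$. This is where nesting is used. Such a removal changes $\Phi(A)$ to $\phi_l$, and there are $N_l-N_{l-1}$ such members. Removing an index outside $C_J$ changes nothing. The left side of (8) thus equals

$$
\sum_{l=1}^J(N_l-N_{l-1})(\phi_l-\phi_{J+1})=\sum_{i=1}^JN_i(\phi_i-\phi_{i+1}).
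$$

The values $\phi_i$ and $\phi_{i+1}$ are obtained by applying $f_1\circ\cdots\circ f_{i-1}$ to $\tilde f_i(z_{i+1})$ and $f_i(z_{i+1})$, respectively. In these compositions, the larger argument of $f_l$ is $f_{l+1}\circ\cdots\circ f_{i-1}(z_i)$. It is at most $z_{l+1}$, because each $f$ is at most the corresponding $\tilde f$. Applying (11) repeatedly and then (10) gives

$$
\sum_{i=1}^JN_i(\phi_i-\phi_{i+1})\le\sum_{i=1}^J\mathbb E[X_i\mathbf 1\{X_i>z_{i+1}\}]\prod_{l<i}\mathbb P(X_l\le z_{l+1}).
$$

The right side is the expected reward of the rule that accepts the first $X_i$ exceeding $z_{i+1}$. It is at most the optimal reward $\Phi(A)$. ∎

### A.3 A Potential for Arbitrary Looks

**Lemma 3.** *For any sets $C_i$, there is a potential with $\Phi([k])\le\mathbb E\max_i\alpha_iE_i$.*

*Proof.* For independent uniforms $U_h$, define

$$
\Phi(A)=\mathbb E\max_i\Big\{a_i\min_{h\in A\cap C_i}U_h\Big\},
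$$

where an empty minimum is one. Condition (7) is immediate, and (8) is trivial for empty $A$.

For nonempty $A$, let $h$ index the largest of its uniforms, and let $V$ be that largest value. The index $h$ is uniform on $A$ and independent of $V$, and $\mathbb EV=|A|/(|A|+1)$. Given $(h,V)$, the remaining values divided by $V$ are independent uniforms. Each minimum over $A\cap C_i$ is at least $V$ times the minimum of these rescaled values over $(A\setminus\{h\})\cap C_i$. Therefore

$$
\Phi(A)\ge\frac1{|A|+1}\sum_{h\in A}\Phi(A\setminus\{h\}),
$$

which is (8).

Harris's (1960) inequality states that decreasing events in independent variables are positively correlated. Apply it to the events $\{a_i\min_{h\in C_i}U_h\le x\}$. It shows that the maximum defining $\Phi([k])$ is stochastically no larger than the maximum of independent copies of its terms. By (6), replacing these copies one at a time by $\alpha_iE_i$ cannot lower the expected maximum. ∎

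### A.4 Proof of Theorem 1 and Inequality (3)

*Proof.* For null-reference calibration, condition on the test labels and apply Lemma 1 to each null. The conditional FDR is at most $\Phi([k])m_0/m$, and $\mathbb E[m_0/m]=r$.

For clipped calibration, fix $j$ and replace only $T_j$ by $-\infty$ when $Z_j=1$. The modified score is exchangeable with the references, and all selections are unchanged when $Z_j=0$. By Lemma 1, the expected FDP contribution of $j$ is at most $\Phi([k])/m$. Sum over all $m$ candidates.

Lemmas 2 and 3 now give the two bounds. At a common level, use $\mathbb E\max_iE_i=H_J$.

For (3), put $y_J=e^{v_J}$. Then $y_0=1$ and $y_{J+1}=y_Je^{1/y_J}$. Since $1+x\le e^x\le1+x+x^2$ on $[0,1]$,

$$
y_J+1\le y_{J+1}\le y_J+1+1/y_J .
$$

Induction gives $J+1\le y_J\le J+1+H_J$. ∎

## Appendix B. Proofs of Sharpness

Both constructions give each null a latent variable $U$, uniform on $(0,r/\rho)$. Thus $\mathbb P(Z=0,U\le t)=\rho t$ for $t\le r/\rho$. In the clipped case, give each target reference a latent variable uniform on $(r,1)$. In both cases, the references then have i.i.d. latent variables $U_h$, uniform on $(0,1)$. Write $U_i^*=\min_{h\in C_i}U_h$.

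Let $N\to\infty$ with $m=N^{2J+1}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the fractions of candidates and of null candidates above any threshold differ from their expectations by $o_P(N^{-J})$, uniformly in the threshold.

The lowest score will be $-2$. Its p-value tends to $r/\rho>\bar\alpha$ at every look. With probability tending to one, no candidate with this score is selected.

### B.1 Proof of Theorem 2(a)

*Proof.* **The population.** Set $c_i=(1+\delta)w_{i+1}+\delta$. Since $\rho w_{i+1}<\rho w_1\le1$, we may take $\delta\in(0,1/4)$ small enough that every $\rho c_i<1$. Choose nested looks with $n_i/N^i\to1$, and define

$$
u_i=\frac1{\alpha_iN^i},\qquad\Delta_i=\Big[c_iu_i,\ \Big(c_i+\frac1{2\rho}\Big)u_i\Big],\qquad\pi_i=(1+\delta-\rho c_i)u_i,
$$

with $\pi_{J+1}=0$. For large $N$, the windows $\Delta_J,\ldots,\Delta_1$ are disjoint subsets of $(0,r/\rho)$ in increasing order. Also, $\pi_{i+1}<\pi_i<1-r$.

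Give a null the score $-t$, where $t$ is the smallest point of $\bigcup_i\Delta_i$ with $t\ge U$. If there is no such point, give it the score $-2$. Place targets of population mass $\pi_i-\pi_{i+1}$ at score $-c_iu_i$, and place the remaining targets at $-2$.

For $t\in\Delta_i$, a reference scores at least $-t$ exactly when $U_h\le t$. A candidate does so with probability

$$
G(t)=\rho t+\pi_i\in[(1+\delta)u_i,\ (3/2+\delta)u_i].
$$

**The selections.** With probability tending to one, the following statements hold for every candidate with score $-t$, $t\in\Delta_i$.

1. It fails each look $l<i$. Its p-value is at least $1/n_l$, while the right side of (1) is $O(N^{-i})$.

2. It fails each look $l>i$. Here $n_lu_i\to\infty$, so its p-value is $t(1+o_P(1))$. This holds uniformly on $\Delta_i$, by Chebyshev's inequality on a finite grid and monotonicity. Moreover, $t/G(t)$ increases on $\Delta_i$, so
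$$
\frac{t}{G(t)}\ge\frac{c_i}{1+\delta}>w_{i+1}\ge\alpha_l .
$$
The last inequality holds because the player can wait for reward $l$.

3. It passes look $i$ exactly when $t<U_i^*$. Indeed, the right side of (1) lies strictly between $1/n_i$ and $2/n_i$.

Let $I$ be the first index with $U_i^*>c_iu_i$. On the event above, look $I$ makes the first nonempty selection, and this is also the largest selection. If no such index exists, nothing is selected. When $I$ exists,

$$
\mathrm{FDP}(\mathcal S_{\max})=\frac{\rho(c_I+\bar D)}{1+\delta+\rho\bar D}+o_P(1),\qquad \bar D=\min\Big\{\frac{U_I^*}{u_I}-c_I,\ \frac1{2\rho}\Big\}.
$$

**The limit.** With probability tending to one, $U_i^*$ is attained in $C_i\setminus C_{i-1}$. These blocks are independent. Hence $(U_i^*/u_i)_i$ converges in distribution to $(\alpha_iE_i)_i$.

Let $N\to\infty$ and then $\delta\downarrow0$. Bounded convergence and the memoryless property show that FDR tends to

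$$
\rho\sum_{i=1}^J\theta_i\,\mathbb E\left[\frac{w_{i+1}+\bar D_i}{1+\rho\bar D_i}\right],\qquad \bar D_i=\min\Big\{\alpha_iE_i,\frac1{2\rho}\Big\}. \tag{12}
$$

Here $\theta_i$ is the probability that $i$ is the first index with $\alpha_iE_i>w_{i+1}$. This is the optimal rule in Section 3.3, so $\sum_i\theta_i(w_{i+1}+\alpha_i)=w_1$.

Write $D=\alpha_iE_i$ and $c=w_{i+1}$. Since $\bar D_i\ge D-\rho D^2/2$,

$$
\frac{c+\bar D_i}{1+\rho\bar D_i}\ge(c+\bar D_i)(1-\rho\bar D_i)\ge c+D-\frac{\rho D^2}{2}-\rho(c+D)D .
$$

The expectation of the right side is

$$
c+\alpha_i-\rho\alpha_i(c+3\alpha_i)\ge(1-3\rho\bar\alpha)(c+\alpha_i).
$$

Substitution in (12) completes the proof. ∎

### B.2 Proof of Theorem 2(b)

*Proof.* Take disjoint references with $n_i=\lceil N/\alpha_i\rceil$. Give each null the score $-U$. Place targets of mass $(1+\delta)/N$ at score $0$, and the remaining targets at $-2$.

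With probability tending to one, at least $m/N$ candidates have score $0$. Every candidate scoring above $-U_i^*$ then passes look $i$, since its p-value is $1/n_i\le\alpha_i/N$. Thus $\mathcal S_{\max}$ contains every null with $U<\max_iU_i^*$, and its only targets are those at score $0$.

Since $N\max_iU_i^*$ converges in distribution to $X$,

$$
\liminf_{N\to\infty}\mathrm{FDR}(\mathcal S_{\max})\ge\mathbb E\left[\frac{\rho X}{1+\delta+\rho X}\right].
$$

Let $\delta\downarrow0$. ∎

### B.3 Proof of Corollary 1

*Proof.* Condition on the source and pilot labels. Theorem 1(a) with $J=2$ bounds the conditional FDR by $(1+e^{-1})r\alpha(B)$. For $B\sim\mathrm{Bin}(b,r)$,

$$
r(b+1)\,\mathbb E[(B+1)^{-1}]=1-(1-r)^{b+1}\le1 .
$$

Hence $r\,\mathbb E\alpha(B)\le q$, which gives the upper bound.

For the lower bound, use Appendix B.1 with $\rho=r$ and $\alpha_1=\alpha_2=q/r$. Take $b=\lfloor N/r\rfloor$ and a source sample with $K/N^2\to1$ in probability. Then $B/N\to1$ and $\alpha(B)\to q/r$ in probability.

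The comparisons in Appendix B.1 are strict, so they remain valid when the levels are multiplied by $1+o(1)$. The FDR conditional on $(K,B)$ therefore has the same limit in probability. Averaging gives (12) and the stated lower bound. ∎

In this case, (12) equals

$$
\mu+(1-\mu)\frac qe,\qquad \mu=\int_0^{1/2}\frac{e^{-x/q}}{(1+x)^2}\,dx .
$$

At $q=0.10$, we have $\mu\approx0.0841$, and the limit is approximately $0.1178$.

## Appendix C. Proofs for Early Stopping

### C.1 A Bound for Monotone Stopping Rules

Let $U_1,\ldots,U_k$ be independent uniforms. For look $i$, write $U_{i,1}<\cdots<U_{i,n_i-1}$ for the ordered values indexed by $C_i$, and set $U_{i,n_i}=1$.

Fix a nondecreasing function $G:[0,1]\to[0,1]$. Let $\nu_i$ be the largest $l\in\{1,\ldots,n_i\}$ with $l/n_i\le\alpha_iG(U_{i,l})$, or one if there is none. Define

$$
Y_i=\frac{a_iU_{i,\nu_i}}{\nu_i}.
$$

**Lemma 4.** *If $\tau\in\{1,\ldots,J\}$ is nonincreasing in each $U_h$, then $\mathbb EY_\tau\le w_1$.*

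*Proof.* We first show that, for $x\ge0$,

$$
\mathbb E[(Y_i-x)_+\mathbf 1\{\tau\ge i\}]\le\alpha_ie^{-x/\alpha_i}\,\mathbb P(\tau\ge i). \tag{13}
$$

Fix $i$. The ratios $V_l=U_{i,l}/U_{i,l+1}$, $l<n_i$, are independent with means $l/(l+1)$. Each order statistic is a product of these ratios. Let $\mathcal F_l=\sigma(V_l,\ldots,V_{n_i-1})$, with $\mathcal F_{n_i}$ trivial. Then

$$
\mathbb E[U_{i,1}\mid\mathcal F_l]=U_{i,l}/l,
$$

and $\nu_i$ is a stopping time as $l$ decreases. Define

$$
F_l=\mathbb E[(a_iU_{i,1}-x)_+\mid\mathcal F_l],\qquad P_l=\mathbb P(\tau\ge i\mid\mathcal F_l).
$$

The variable $F_1$ is nondecreasing in each ratio. The variable $P_1$ is nonincreasing in each ratio, because it averages a nonincreasing function over permutations of the order statistics and over the remaining uniforms. By independence of the ratios, $F_l$ and $P_l$ inherit these properties.

Given $\mathcal F_{l+1}$, they are oppositely monotone functions of the single variable $V_l$. Their conditional covariance is therefore nonpositive, so

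$$
\mathbb E[F_lP_l\mid\mathcal F_{l+1}]\le F_{l+1}P_{l+1}.
$$

Jensen's inequality gives $(Y_i-x)_+\le F_{\nu_i}$. By optional stopping, the left side of (13) is at most $\mathbb E[F_{\nu_i}P_{\nu_i}]\le F_{n_i}P_{n_i}$. Inequality (6) now gives (13).

Next we prove $\mathbb E[Y_\tau\mathbf 1\{\tau\ge i\}]\le w_i\mathbb P(\tau\ge i)$ by backward induction. The case $i=J+1$ is trivial. For smaller $i$,

$$
\begin{aligned}
\mathbb E[Y_\tau\mathbf 1\{\tau\ge i\}]
&\le\mathbb E[Y_i\mathbf 1\{\tau=i\}]+w_{i+1}\mathbb P(\tau>i)\\
&\le w_{i+1}\mathbb P(\tau\ge i)+\mathbb E[(Y_i-w_{i+1})_+\mathbf 1\{\tau\ge i\}]\\
&\le w_i\,\mathbb P(\tau\ge i),
\end{aligned}
$$

by (13) and (2). Take $i=1$. ∎

### C.2 Proof of Theorem 3

*Proof.* Let $t(y)=\mathbb P(S_1\ge y)$. Represent the references as $S_h=\sup\{y\in\mathbb R:t(y)\ge U_h\}$ with independent uniforms $U_h$. Then $S_h\ge y$ exactly when $U_h\le t(y)$. For fixed $W$, the index $\tau$ is nonincreasing in each $U_h$.

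Put $t_j=t(T_j)$. Assumption 1 and the inequality $U_1\le t(S_1)$ for finite $S_1$ give

$$
\mathbb P(Z_j=0,\ t_j<u)=\rho\,\mathbb P(S_1>-\infty,\ t(S_1)<u)\le\rho u . \tag{14}
$$

For $l<n_i$, we have $p_{ij}\le l/n_i$ exactly when $t_j<U_{i,l}$. Take $G(u)=\#\{j:t_j<u\}/m$. Since $\alpha_i<1$, any nonempty BH selection satisfies

$$
\mathcal S_i=\{j:t_j<U_{i,\nu_i}\},\qquad\frac1{R_i}\le\frac{a_i}{m\nu_i}. \tag{15}
$$

**Part (a).** Fix $j$. Define $\nu_i^{(j)}$ and $Y_i^{(j)}$ using

$$
G^{(j)}(u)=\frac{1+\#\{l\ne j:t_l<u\}}{m}.
$$

If $j\in\mathcal S_i$, then $G^{(j)}=G$ on $[U_{i,\nu_i},1]$, so $\nu_i^{(j)}=\nu_i$. By (15), the FDP contribution of $j$ is at most

$$
\mathbf 1\big\{Z_j=0,\ t_j<U_{\tau,\nu_\tau^{(j)}}\big\}\,\frac{a_\tau}{m\nu_\tau^{(j)}} .
$$

The pair $(t_j,Z_j)$ is independent of all other quantities in this expression. By (14), the expectation is at most $\rho\,\mathbb EY_\tau^{(j)}/m$. Apply Lemma 4 conditional on $W$ and the other candidates, and sum over $j$.

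**Part (b).** Consider the variable equal to $\rho t_j$ for a null and to one for a target. By (14), it is stochastically at least uniform. Using independent randomization, we can therefore construct i.i.d. uniforms $\xi_j$ from the test sample with $\xi_j\le\rho t_j$ for every null.

Let $A(u)=\#\{j:\xi_j\le u\}$ and fix $\lambda>0$. By binomial thinning,

$$
(1+\lambda/u)^{A(u)}(1+\lambda)^{-m}
$$

is a martingale starting at one as $u$ decreases from one. Let $\Gamma\ge0$ be the logarithm of its supremum. The maximal inequality gives $\mathbb P(\Gamma>x)\le e^{-x}$, so $\mathbb E\Gamma\le1$.

Use $\log(1+\lambda)\le\lambda$ and $1/\log(1+y)\le1/y+1/2$. With $\kappa=m\lambda/2$, these give, for all $u\in(0,1]$,

$$
A(u)\le(m\lambda+\Gamma)\Big(\frac u\lambda+\frac12\Big)=\Big(1+\frac{\Gamma}{2\kappa}\Big)(mu+\kappa).
$$

By (15), at most $A(\rho U_{\tau,\nu_\tau})$ nulls are selected. A nonempty report has $R_\tau\ge s$, so

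$$
\mathrm{FDP}\le\Big(1+\frac{\Gamma}{2\kappa}\Big)\Big(\rho Y_\tau+\frac\kappa s\Big).
$$

Condition on $W$, the test sample, and the $\xi_j$. This fixes $\Gamma$ and $G$ without changing the reference distribution. Lemma 4 then gives

$$
\mathrm{FDR}\le\Big(1+\frac1{2\kappa}\Big)\Big(\rho w_1+\frac\kappa s\Big).
$$

Choose $\kappa=\sqrt{\rho w_1s/2}$.

**Lower bound.** In Appendix B.1, with probability tending to one, looks before $I$ select nothing and look $I$ selects at least $s$ candidates. The same holds in an independent monitoring pool of size $m$ from the same population. Both stopping rules therefore report $\mathcal S_{\max}$ with probability tending to one. ∎

### C.3 Details for Example 2

Give nulls the score $-U$, with $U$ uniform on $(0,1)$. Give every target the score $-c$, where $\alpha_1<c<\alpha_2(1-r)$ and $c/\alpha_2$ is irrational. Let both reference sizes grow with $m$ fixed. The selections converge almost surely to those of BH with uniform null p-values and target p-values equal to $c$.

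The first look cannot select a target. Its probability of a nonempty selection thus equals its FDR. For independent uniform null p-values, this is exactly $r\alpha_1$ (Benjamini and Yekutieli, 2001).

As $m\to\infty$, the threshold at the second look converges to the solution $t^*>c$ of $t=\alpha_2(rt+1-r)$. Its FDP converges in probability to $rt^*/(rt^*+1-r)=r\alpha_2$. The FDR of the first nonempty selection therefore tends to

$$
r\alpha_1+(1-r\alpha_1)\,r\alpha_2 ,
$$

which is $0.1792\,r$ for the stated values.

## Appendix D. Proof of Theorem 4

*Proof.* **Upper bound.** A look with $n$ less than $1/q$, where $n$ is its pilot size plus one, selects nothing. Discard these looks. Partition $[1/q,\Lambda/q]$ into $J$ intervals with endpoint ratio $\Lambda^{1/J}$. Keep the smallest look in each interval that contains one.

Suppose a look $(C,n)$ shares an interval with the retained look $(C',n')$. Then, for every $A$,

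$$
\frac{qn}{1+|A\cap C|}\le\frac{q\Lambda^{1/J}n'}{1+|A\cap C'|}.
$$

Apply Lemma 2 to the retained looks with common value $q\Lambda^{1/J}$ for the $\alpha_i$. The resulting function satisfies (7) for all undiscarded looks, and $\Phi([k])\le q\Lambda^{1/J}v_J$. The argument in Appendix A.4 proves (4).

Take $J=\lceil\log\Lambda\cdot\log\log\Lambda\rceil$ and use (3). Together with $\mathrm{FDR}\le1$, this gives the upper bound in (5).

**Lower bound.** Fix $\varepsilon\in(0,1)$. Put

$$
\beta=\log\Lambda,\qquad \ell=\log\beta,\qquad r=(1-\varepsilon)\min\{1,q\ell\}.
$$

Give every observation the score $-U$, where $U$ is uniform and independent of its label. The selections are then independent of the test labels, so

$$
\mathrm{FDR}(\mathcal S_{\max})=r\,\mathbb P(\mathcal S_{\max}\ne\varnothing).
$$

It suffices to show that this probability tends to one.

Let $J=\lfloor\beta/\ell\rfloor$, so $\beta^J\le\Lambda$. Set $b_0=0$ and, for $1\le i\le J$,

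$$
b_i=\lceil\beta^i/q\rceil-1\le b,\qquad x_i=(1+\varepsilon)\beta^{-i}.
$$

Let $D_i$ be the event that no null among pilot observations $b_{i-1}+1,\ldots,b_i$ has $U\le x_i$. These events are independent. Since $rx_ib_i\le(1-\varepsilon^2)\ell$, for large $\Lambda$ we have

$$
\mathbb P(D_i)\ge(1-rx_i)^{b_i}\ge\exp\Big\{-\frac{(1-\varepsilon^2)\ell}{1-x_1}\Big\}\ge\beta^{-1+\varepsilon^2/2}.
$$

Hence $\sum_i\mathbb P(D_i)\to\infty$, and some $D_i$ occurs with probability tending to one.

Condition on $i$ being the *last* such index. This event does not involve the earlier blocks. The probability that those blocks contain a null with $U\le x_i$ is therefore at most $rx_ib_{i-1}\le\ell/\beta\to0$.

With probability tending to one, there is thus an $i$ for which every candidate with $U\le x_i$ has p-value $1/(b_i+1)\le q\beta^{-i}$ at pilot size $b_i$. Choose $m$ so large that, with probability at least $1-1/\Lambda$, at least $m\beta^{-i}$ candidates have $U\le x_i$ for every $i\le J$. On these events, BH makes a nonempty selection.

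All of these probability bounds are uniform in $q$. Letting $\varepsilon\downarrow0$ proves (5). ∎
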